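\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\X}{\bs{X}}
\newcommand{\Y}{\bs{Y}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\EJ}{E_{\mathrm{J}}}
\newcommand{\EML}{E_{\mathrm{ML}}}
\newcommand{\VML}{V_{\mathrm{ML}}}
\newcommand{\Vc}{V_{\mathrm{c}}}
\newcommand{\Vs}{V_{\mathrm{s}}}

\begin{document}

\title{The Cost of a Mismatched Source Term\\ in Joint Source-Channel Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider source-channel decoders that add a continuous function of the source type to the log-likelihood. One example is the decoder with which random Gilbert-Varshamov codes attain the expurgated exponent. For channels with positive transition probabilities, above the critical rate and under a smoothness condition, we show that no code attains the random-coding exponent with that decoder, with maximum-likelihood decoding, or with an incorrect memoryless prior. For every channel with positive dispersion, we also construct codes with which maximum-likelihood decoding retains more than $91\%$ of the optimal exponent near capacity. A matching converse holds in a regime of very noisy binary symmetric channels.
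\end{abstract}

\section{Introduction}
We consider joint source-channel coding (JSCC) of a discrete memoryless source $P_V$ over a discrete memoryless channel $W$ of capacity $C$. The alphabets $\mcl{V},\mcl{X},\mcl{Y}$ are finite, and $P_V$ is positive and not uniform. A message $\bs{v}\in\mcl{V}^k$ is sent as a codeword $\bs{x}_{\bs{v}}\in\mcl{X}^n$, where $k/n\to t>0$. On receiving $\bs{y}$, the decoder outputs a message that maximizes
\begin{align}\label{eq:metric}
\log W^n(\bs{y}|\bs{x}_{\bs{v}})+k\,b(\hat P_{\bs{v}}),
\end{align}
where $\hat P_{\bs{v}}$ is the type of $\bs{v}$ and the \emph{source term} $b$ is a continuous function. Let $p_e$ be the smallest error probability over all encoders and tie-breaking rules, and define
\begin{align}
E(b)\triangleq\limsup_{n\to\infty}-\frac1n\log p_e .
\end{align}
The choice $b(P)=\sum_vP(v)\log P_V(v)$ is maximum a posteriori (MAP) decoding and gives the optimal exponent $\EJ$. The choice $b=0$ is maximum-likelihood (ML) decoding, whose exponent we denote by $\EML$.

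Gallager \cite[Prob.~5.16]{gallager} and Csisz\'ar \cite{csiszar80} derived random-coding exponents for JSCC. Csisz\'ar showed that his exponent equals $\EJ$ above the critical rate, and later gave expurgated exponents \cite{csiszar82}. Moeini and Guill\'en i F\`abregas \cite{rgvjscc} recently adapted the random Gilbert-Varshamov codes of \cite{rgv} to obtain one ensemble that attains both kinds of exponent. They use two decoders: a mutual-information decoder for the random-coding exponent, and \eqref{eq:metric} with $b=-2H$ for the expurgated exponent, where $H$ is the entropy. Their construction already protects source types unequally, through type-dependent minimum distances. One may therefore hope that better distances, or a better code altogether, would let the second decoder serve both purposes, or would make the source term unnecessary.

The closest earlier analyses concern particular schemes and keep a source term. The decoder of Bocharova \emph{et al.} \cite{multiclass} is ML within each class of messages and MAP across classes. Zhou \emph{et al.} \cite{zhou} add a class-size term to the nearest-neighbor metric. We know of no converse that covers all codes and separates $E(b)$ from $\EJ$. Converses for mismatched channel decoding \cite{mismatch}, applied to one source type at a time, cannot do so, because \eqref{eq:metric} is matched within each type.

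In this paper we prove such a converse for positive channels above the critical rate, under the smoothness condition \eqref{eq:regular}. It shows that neither of the above improvements of \cite{rgvjscc} is possible there, with any code. We then ask how much a code can gain when the decoder is ML. We give a construction that beats separate coding near capacity on channels with positive dispersion, and prove it asymptotically optimal in a regime of very noisy binary symmetric channels (BSCs).

\subsection{Notation}
Logarithms are natural and vectors are in boldface. For distributions, $\|\cdot\|$ is the $\ell_1$ norm. For an input distribution $Q$ and a channel $U'$, the mutual information is $I(Q,U')$, the output distribution is $QU'$, and the conditional divergence from $W$ is $D(U'\|W|Q)$. We write $U'_x=U'(\cdot|x)$. A channel is \emph{positive} if all its transition probabilities are. We use the method of types \cite[Ch.~2]{ck} freely. The limit $n\to\infty$ is always taken before any other limit.

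\subsection{Preliminaries}
Gallager's channel and source functions are
\begin{align}
E_0(\rho)\triangleq\max_Q\,-\log\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad
\Es(\rho)\triangleq(1+\rho)\log\sum_vP_V(v)^{\frac1{1+\rho}} .
\end{align}
The source reliability function is $e(R)\triangleq\min_{P:H(P)\ge R}D(P\|P_V)$. The sphere-packing exponents are
\begin{align}
\Esp(R,Q)\triangleq\min_{U':I(Q,U')\le R}D(U'\|W|Q),\qquad
\Esp(R)\triangleq\max_Q\Esp(R,Q)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}.
\end{align}
The function $\Esp(\cdot,Q)$ is convex. On a positive channel it bounds the exponent of codes of rate $R>0$ whose compositions tend to $Q$ \cite[Ch.~10]{ck}. Csisz\'ar's converse \cite{csiszar80} is
\begin{align}\label{eq:csiszar}
\EJ\le\min_R\{te(R/t)+\Esp(R)\}.
\end{align}

We call $(P_V,W,t)$ \emph{regular} if $W$ is positive and there is $\rho\in(0,1)$ such that, with $P^*\propto P_V^{1/(1+\rho)}$ and $R^*\triangleq tH(P^*)$,
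\begin{align}\label{eq:regular}
\Esp(R)\le E_0(\rho)-\rho R+O\big((R-R^*)^2\big)\quad\text{as }R\to R^* .
\end{align}
For a positive channel with $tH(P_V)<C$, this holds whenever $\Esp$ is twice differentiable at the minimizer in \eqref{eq:csiszar} and has slope greater than $-1$ there. The slope condition is what we mean by being above the critical rate. For a BSC, the differentiability is automatic.

Direct calculation gives, for every $P$,
\begin{align}\label{eq:source}
D(P\|P_V)-\rho H(P)+\Es(\rho)=(1+\rho)D(P\|P^*).
\end{align}
In the regular case, \eqref{eq:csiszar}--\eqref{eq:source} and Gallager's bound give
\begin{align}
\EJ=E_0(\rho)-t\Es(\rho),
\end{align}
which is the random-coding exponent of \cite{rgvjscc} with optimal codeword distributions. Also $E_0(\rho)-\rho R^*>0$, by \eqref{eq:regular} at rates slightly above $R^*$.

We shall use three standard facts.

\emph{(F1) Subcodes.} Suppose that a sequence of source-channel codes has error probability at most $e^{-nE'+o(n)}$, and that $E\triangleq E'-tD(P\|P_V)>0$. Take source types tending to $P$, keep the better half of the messages of each type, and among those keep the most frequent codeword composition. This gives constant-composition codes with rates tending to $tH(P)$ and maximal error probability at most $e^{-nE+o(n)}$, under the original decoding regions. Along a subsequence, the compositions converge.

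\emph{(F2) Change of channel.} Let such codes have limiting rate $R$ and composition $Q$, and let $D(U'\|W|Q)<E$. By the law of large numbers for the log-likelihood ratio, the same decoding regions have vanishing error probability over $U'$. By Fano's inequality, the output $\Y$ of $U'$ for a uniform codeword satisfies, for every positive distribution $q$,
\begin{align}
D(P_{\Y}\|q^n)=n\big(D(U'\|q|Q)-R\big)+o(n).
\end{align}

\emph{(F3) Conditioning.} For jointly distributed $\Z$ and $T$ and any distribution $\pi$, we have $D(P_{\Z|T}\|\pi|P_T)=D(P_{\Z}\|\pi)+I(\Z;T)$. Hence, for any event $\mcl G$ and any set $\mcl B$,
\begin{align}
\PP[\mcl G]\,D(P_{\Z|\mcl G}\|\pi)\le D(P_{\Z}\|\pi)+\log2,\qquad
\PP[\Z\in\mcl B]\log\frac1{\pi(\mcl B)}\le D(P_{\Z}\|\pi)+\log2 .
\end{align}

\section{Codes Close to the Sphere-Packing Bound}\label{sec:tight}
In this section the triple is regular. Let $Q^*$ attain $E_0(\rho)$, and define a positive output distribution and a positive channel by
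\begin{align}
q(y)\propto\Big(\sum_xQ^*(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad
U(y|x)\triangleq\Big(e^{\kappa(x)}W(y|x)q(y)^{\rho}\Big)^{\frac1{1+\rho}},
\end{align}
where $\kappa(x)$ normalizes $U_x$. The optimality conditions for $Q^*$ \cite[Th.~5.6.5]{gallager} state that $\kappa(x)\le E_0(\rho)$ for all $x$. Put $\kappa(Q)\triangleq\sum_xQ(x)\kappa(x)$ and define the \emph{score}
\begin{align}
J(\bs x,\bs y)\triangleq\frac1n\log\frac{U^n(\bs y|\bs x)}{q^n(\bs y)} .
\end{align}
For $\bs x$ of composition $Q$,
\begin{align}\label{eq:score}
\frac1n\log\frac{W^n(\bs y|\bs x)}{q^n(\bs y)}=(1+\rho)J(\bs x,\bs y)-\kappa(Q),\qquad
\frac1n\log\frac{U^n(\bs y|\bs x)}{W^n(\bs y|\bs x)}=\kappa(Q)-\rho J(\bs x,\bs y).
\end{align}

Consider a sequence of constant-composition codes $\mcl C$ with limiting composition $Q$, limiting rate $R$, and disjoint decoding regions $\mcl D_{\bs x}$. We call it \emph{$s$-tight} if $|R-R^*|\le s$ and its maximal error probability is at most $e^{-nE+o(n)}$, where
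\begin{align}\label{eq:tight}
E=E_0(\rho)-\rho R-s^2 .
\end{align}
Let $\nu$ be the uniform distribution on $\mcl C$ and let $\pi\triangleq\nu\times U^n$. In what follows $s>0$ is small. Neither the constants in $O(\cdot)$ nor the required smallness of $s$ depend on the code.

The first lemma says that a tight code is decoded correctly on a large set of outputs where its score is close to $R$.

\begin{lemma}\label{lem:typical}
An $s$-tight code satisfies $\kappa(Q)=E_0(\rho)-O(s^2)$. Moreover, there are pairs $(\X,\Y)$, with $\X$ uniform on $\mcl C$, such that $\PP[\Y\in\mcl D_{\X}]\to1$, the score $J(\X,\Y)$ converges in probability to a constant $R+O(s^2)$, and
\begin{align}\label{eq:close}
D(P_{\X\Y}\|\pi)=O(s^2)n,\qquad D(P_{\Y}\|q^n)=O(s^2)n .
\end{align}
\end{lemma}

The second lemma says that there is no comparably large set on which all codewords score much less than $R$.

\begin{lemma}\label{lem:holes}
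Fix $\eta\in(0,1)$. For an $s$-tight code and a real number $d$, let
\begin{align}
\mcl H_d\triangleq\{\bs y: J(\bs x,\bs y)\le R-d\ \text{ for all }\bs x\in\mcl C\}.
\end{align}
If $q^n(\mcl H_d)\ge e^{-O(s^2)n}$ for all large $n$, then $d\le O(s^{2-\eta})$.
\end{lemma}

Bounds such as the second one in \eqref{eq:close} go back to Shamai and Verd\'u \cite{shamai}, and were combined with concentration of measure in \cite{pv}. The usual concentration argument gives only $d\le O(s)$ in Lemma~\ref{lem:holes}. This is the same order as the effect of a wrong source term, so it is not enough for our purpose. The lemmas and both theorems below are proved in Section~\ref{sec:proofs}.

\section{Attainable Error Exponents}
\begin{theorem}\label{thm:main}
Let $(P_V,W,t)$ be regular and let $\eta\in(0,1)$. There are $K,s_0>0$, not depending on $b$, with the following property. If $0<s\le s_0$ and $E(b)\ge\EJ-s^2$, then
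\begin{align}\label{eq:main}
\big|b(P)-b(P^*)+(1+\rho)\big(H(P)-H(P^*)\big)\big|\le Ks^{2-\eta}
\quad\text{whenever }\|P-P^*\|\le s .
\end{align}
\end{theorem}

In particular, $E(b)=\EJ$ forces $b$ to be differentiable at $P^*$. By \eqref{eq:source}, its gradient there must be that of the MAP source term.

\subsection{Attaining the Random-Coding Exponent}
We apply Theorem~\ref{thm:main} to two families of decoders, for a regular triple. In the other direction we use Gallager's random-coding argument. For the metric \eqref{eq:metric}, with ties counted as errors, it gives
\begin{align}\label{eq:gallager}
p_e\le e^{-nE_0(\rho)}\Big(\sum_{\bs v}P_V^k(\bs v)e^{-\frac{\rho k}{1+\rho}b(\hat P_{\bs v})}\Big)\Big(\sum_{\bs v}e^{\frac{k}{1+\rho}b(\hat P_{\bs v})}\Big)^{\rho}.
\end{align}

First let $b=-\lambda H$. Then
\begin{align}\label{eq:iff}
E(-\lambda H)=\EJ\quad\text{if and only if}\quad\lambda=1+\rho .
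\end{align}
Indeed, $P^*$ is positive and not uniform, so $H$ has a nonzero gradient there within the simplex. Letting $s\to0$ in \eqref{eq:main} gives necessity. If $\lambda=1+\rho$, the second sum in \eqref{eq:gallager} is polynomial in $k$, and the first is at most $e^{k\Es(\rho)+o(k)}$ by \eqref{eq:source}. This gives sufficiency.

Since $0<\rho<1$, both $\lambda=0$ and $\lambda=2$ are excluded. Thus ML decoding and the expurgated decoder of \cite{rgvjscc} fall strictly short of the random-coding exponent, whichever code is used.

Next let $b(P)=\sum_vP(v)\log\tilde P(v)$, which is MAP decoding for a positive prior $\tilde P\ne P_V$. Then
\begin{align}\label{eq:prior}
E(b)<\EJ,\qquad\text{and}\qquad \EJ-E(b)=\|\tilde P-P_V\|^{2+o(1)}\ \text{ as }\tilde P\to P_V .
\end{align}
To see this, let $\mu>0$ be the difference between the largest and smallest values of $\log(\tilde P/P_V)$. By \eqref{eq:source},
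\begin{align}
b(P)+(1+\rho)H(P)=\sum_vP(v)\log\frac{\tilde P(v)}{P_V(v)}-(1+\rho)D(P\|P^*)+\Es(\rho).
\end{align}
Obtain $P$ from $P^*$ by moving mass $s/2$ between the two extreme letters. Then \eqref{eq:main} yields $\mu\le K's^{1-\eta}$, with $K'$ independent of $\tilde P$. Therefore
\begin{align}
\EJ-E(b)\ge\min\big\{s_0^2,(\mu/K')^{2/(1-\eta)}\big\}.
\end{align}
Here $\eta$ is arbitrary, and $\mu$ is of order $\|\tilde P-P_V\|$ near $P_V$. Conversely, the exponent of \eqref{eq:gallager} is smooth in $\tilde P$ and takes its maximum $\EJ$ at $\tilde P=P_V$. The loss is therefore $O(\|\tilde P-P_V\|^2)$, and \eqref{eq:prior} follows. Thus an encoder that knows both priors loses the same power of the mismatch as a random code that knows neither.

\subsection{Maximum-Likelihood Decoding near Capacity}
We now estimate the size of the loss under ML decoding. Regularity is no longer assumed. Let $\Delta\triangleq C-tH(P_V)>0$ and $\Vs\triangleq\mathrm{Var}[\log P_V(V)]$. Let $q_0$ be the capacity-achieving output distribution. The channel dispersion $\Vc$ is the minimum of $\mathrm{Var}[\log(W(Y|X)/q_0(Y))]$ over capacity-achieving inputs. Define
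\begin{align}\label{eq:vml}
\VML\triangleq\Big(\int_0^1\sqrt{\Vc+4\tau^2\,t\Vs}\;d\tau\Big)^2 .
\end{align}

\begin{theorem}\label{thm:ml}
Fix the source $P_V$.
\begin{enumerate}
\item Fix a channel with $\Vc>0$ and let $t\uparrow C/H(P_V)$. Then
\begin{align}
\EML\ge(1-o(1))\frac{\Delta^2}{2\VML}.
\end{align}
\item Let $W$ be the BSC with crossover probability $(1-\theta)/2$. Let $\theta\to0$, with $t$ varying so that $\Delta/\theta^2\to0$ and $\Delta/\theta^4\to\infty$. Then
\begin{align}
\EML=(1+o(1))\frac{\Delta^2}{2\VML}.
\end{align}
\end{enumerate}
\end{theorem}

In both regimes, the usual quadratic expansions give $\EJ\sim\Delta^2/(2(\Vc+t\Vs))$. The exponent of separate coding is asymptotic to $\Delta^2/(2(\sqrt{\Vc}+\sqrt{t\Vs})^2)$; see \cite{wik,kv} for the corresponding dispersion results. Jensen's inequality and the triangle inequality give
\begin{align}
\Vc+t\Vs<\VML<\big(\sqrt{\Vc}+\sqrt{t\Vs}\big)^2 .
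\end{align}
When $\Vc=t\Vs$, separate coding retains one half of $\EJ$, whereas $(\Vc+t\Vs)/\VML\approx0.914$.

For a bound that holds in general, apply the Cauchy--Schwarz inequality to \eqref{eq:vml} with the weight $f(\tau)=\sqrt{1+(12\tau/5)^2}$. We have $\int_0^1 f<1.636$, and both $\int_0^11/f$ and $\int_0^14\tau^2/f$ are less than $0.671$. Hence $\VML<1.098(\Vc+t\Vs)$, and
\begin{align}
\liminf\ \EML/\EJ>0.91
\end{align}
in both regimes. In the second regime this constant cannot be raised to $0.913$, as is seen by choosing a source for which $t\Vs/\Vc\to1.44$.

We do not determine the limit of $\EML/\EJ$ for a fixed channel. Our results also leave open what happens below the critical rate.

\section{Proofs}\label{sec:proofs}
\emph{Proof of Lemma~\ref{lem:typical}.}
The function $h(r)\triangleq\Esp(r,Q)+\rho r-E_0(\rho)$ is convex. The sphere-packing bound gives $h(R)\ge-s^2$, and \eqref{eq:regular} gives $h(R\pm s)\le O(s^2)$. Hence $\Esp(\cdot,Q)$ has a subgradient $-\rho'$ at $R$ with $\rho'=\rho+O(s)>0$. The channel $\bar U$ that attains $\Esp(R,Q)$ therefore satisfies $I(Q,\bar U)=R$ and minimizes
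\begin{align}
F(U')\triangleq D(U'\|W|Q)+\rho'I(Q,U').
\end{align}
Its rows are positive on the support of $Q$, since otherwise $F$ would have derivative $-\infty$ in the direction of $W$. The function $F(U')-D(U'\|\bar U|Q)$ is convex and has the same directional derivatives at $\bar U$ as $F$. It is thus also minimized at $\bar U$. With $\delta\triangleq D(U\|\bar U|Q)$, this gives
\begin{align}\label{eq:strong}
F(U)\ge F(\bar U)+\delta\ge E+\rho'R+\delta .
\end{align}
By \eqref{eq:score}, $D(U\|W|Q)+\rho I(Q,U)=\kappa(Q)-\rho D(QU\|q)$. Substituting this and \eqref{eq:tight} into \eqref{eq:strong},
\begin{align}
\big[E_0(\rho)-\kappa(Q)\big]+\rho D(QU\|q)+\delta\le s^2+(\rho'-\rho)\big(I(Q,U)-R\big).
\end{align}
The entries of $U$ and $QU$ are bounded away from zero, so Pinsker's inequality gives $|I(Q,U)-I(Q,\bar U)|=O(\sqrt\delta)$. The right side is therefore $s^2+O(s\sqrt\delta)$. The three terms on the left are nonnegative, so each is $O(s^2)$. This proves the first claim and shows that $D(U\|q|Q)=R+O(s)$.

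Let $\gamma=K_1s^2$ for a constant $K_1$ chosen below, and take $s$ so small that $\gamma\le s$. Put $\hat U\triangleq U+a(U-q)$. The mean of $\log(U/q)$ under $Q\times\hat U$ is affine in $a$. It equals $R+O(s)$ at $a=0$, and its slope is at least $D(U\|q|Q)\ge R^*/2$. It therefore equals $R+\gamma$ for some $|a|=O(s)$, with a constant independent of $K_1$. For this $a$, $\hat U$ is a channel, $D(\hat U\|U|Q)=O(s^2)$, and
\begin{align}
D(\hat U\|W|Q)=D(\hat U\|U|Q)+\kappa(Q)-\rho(R+\gamma)\le E+O(s^2)-\rho\gamma .
\end{align}
Choose $K_1$ so that this is less than $E$, and let $\Y$ be the output of $\hat U^n$ with input $\X$. The remaining claims follow from the law of large numbers and (F2), since $D(\hat U\|q|Q)-R=D(\hat U\|U|Q)+\gamma$. \hfill$\blacksquare$

\medskip
The proof of Lemma~\ref{lem:holes} uses Marton's sequential coupling \cite{marton}. We need the additional observation that this coupling keeps the joint law of codeword and output close to $\pi$.

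\begin{lemma}\label{lem:coupling}
Let $(\X,\Y)$ be a pair and $(\Y,\Z,S)$ a triple with the same law of $\Y$. Here $S$ is a random set of positions outside which $\Y$ and $\Z$ agree. Suppose that $\EE|S|\le\varepsilon n$ and that
\begin{align}
D(P_{\X\Y}\|\pi),\quad D(P_{\Y|S}\|q^n|P_S),\quad D(P_{\Z|S}\|q^n|P_S)
\end{align}
are all at most $\delta n$. Then there is a pair $(\X,\tilde{\Z})$, with $\tilde{\Z}$ distributed as $\Z$, such that
\begin{align}
D(P_{\X\tilde{\Z}}\|\pi)=O(\delta)n,\qquad \EE J(\X,\tilde{\Z})\ge\EE J(\X,\Y)-O(\sqrt{\varepsilon\delta}).
\end{align}
The constants depend only on $U$ and $q$.
\end{lemma}

\emph{Proof.}
Take $\X$ and $S$ conditionally independent given $\Y$. Since $I(\Y;S)\le\delta n$, (F3) gives
\begin{align}\label{eq:givenS}
D(P_{\X\Y|S}\|\pi|P_S)\le2\delta n .
\end{align}
All laws below are conditional on $S$, and expectations include the average over $S$. Order the positions so that those in $S$ come last.

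We generate $\tilde{\Z}$ letter by letter. Let $A_\ell$ be the law of $Y_\ell$ given $Y^{\ell-1}$. Let $B_\ell$ be the law of $Z_\ell$ given $Z^{\ell-1}=\tilde Z^{\ell-1}$. Let $M_\ell$ be the transition kernel of a maximal coupling of $A_\ell$ to $B_\ell$, and draw $\tilde Z_\ell$ from $M_\ell(\cdot|Y_\ell)$ using fresh randomness. Given $(Y^{\ell-1},\tilde Z^{\ell-1})$, the letter $Y_\ell$ has law $A_\ell$, so $\tilde Z_\ell$ has law $B_\ell$. Thus $\tilde{\Z}$ has the law of $\Z$. By induction, $A_\ell=B_\ell$ and $\tilde Z_\ell=Y_\ell$ for $\ell\notin S$.

Put $\xi_\ell\triangleq\|A_\ell-q\|+\|B_\ell-q\|$. The chain rule and Pinsker's inequality give $\EE\sum_\ell\xi_\ell^2\le8\delta n$. The expected number of changed letters is at most $\EE\sum_{\ell\in S}\xi_\ell\le n\sqrt{8\varepsilon\delta}$. Each change alters $J$ by $O(1/n)$, which proves the bound on the score.

For the divergence, note that
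\begin{align}
\sum_yq(y)\big(1-M_\ell(y|y)\big)\le\|q-A_\ell\|+\tfrac12\|A_\ell-B_\ell\|\le2\xi_\ell .
\end{align}
Since $q$ is positive, $\|U_xM_\ell-U_x\|=O(\xi_\ell)$ for every $x$. Let $G_\ell$ be the law of $Y_\ell$ given $(\X,Y^{\ell-1})$. Given $(\X,Y^{\ell-1},\tilde Z^{\ell-1})$, the letter $\tilde Z_\ell$ has law $G_\ell M_\ell$. Since $U$ is positive,
\begin{align}
D(G_\ell M_\ell\|U_{X_\ell})=O\big(\|G_\ell M_\ell-U_{X_\ell}\|^2\big)=O\big(D(G_\ell\|U_{X_\ell})+\xi_\ell^2\big).
\end{align}
By convexity and the chain rule,
\begin{align}
D(P_{\X\tilde{\Z}}\|\pi)\le D(P_{\X|S}\|\nu|P_S)+\EE\sum_\ell D(G_\ell M_\ell\|U_{X_\ell}).
\end{align}
By \eqref{eq:givenS}, the right side is $O(\delta)n$. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:holes}.}
We may assume $d>0$. Call a pair $(\X,\Z)$ \emph{$\varepsilon$-good} if $\Z\in\mcl H_d$ almost surely and
\begin{align}\label{eq:good}
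D(P_{\X\Z}\|\pi)=O(s^2)n,\qquad D(P_{\Z}\|q^n)=O(s^2)n,\qquad \EE[R-J(\X,\Z)]\le O(\varepsilon).
\end{align}
The existence of such a pair implies $d\le O(\varepsilon)$.

Apply Lemma~\ref{lem:coupling} to the pair of Lemma~\ref{lem:typical}, with $S$ containing all positions and $\Z\sim q^n(\cdot|\mcl H_d)$. This gives an $s$-good pair. We show that an $\varepsilon$-good pair with $s^2\le\varepsilon\le s$ yields an $s\sqrt\varepsilon$-good pair, with larger constants. After $j$ rounds we have $\varepsilon=s^{2-2^{-j}}$, so a number of rounds depending only on $\eta$ proves the lemma.

\emph{Step 1: Fixing the score.} Condition on the joint type of $(\X,\Z)$. By (F3), the averages of the two divergences in \eqref{eq:good} increase by $O(\log n)$. All three quantities in \eqref{eq:good} remain nonnegative under the conditioning. By Markov's inequality, there is a joint type for which each is at most four times its average. We may therefore assume that $J(\X,\Z)$ is a constant $J_0\in[R-O(\varepsilon),R]$.

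\emph{Step 2: Raising the score.} Fix $\beta\in(0,1)$ such that $U_x\ge\beta q$ for all $x$, and write
\begin{align}\label{eq:split}
U_x=(1-\beta)U^+_x+\beta q .
\end{align}
Obtain $\Z'$ from $\Z$ by redrawing each letter, independently with probability $a$, from $U^+_{X_\ell}$.

The mean of $\log(U/q)$ under $Q\times q$ is nonpositive. Its mean under $Q\times U^+$ is therefore at least $D(U\|q|Q)/(1-\beta)$. The proof of Lemma~\ref{lem:typical} showed that $D(U\|q|Q)=R+O(s)$, so this mean exceeds $R$ by a constant. Let $\gamma=K_2s^2\le s$, with $K_2$ chosen below. We can then choose $a=O(\varepsilon+\gamma)$ so that $\EE J(\X,\Z')=R+2\gamma$. By the law of large numbers, $J(\X,\Z')\to R+2\gamma$ in probability.

The same redrawing maps $\pi$ to $\pi'\triangleq\nu\times((1-a)U+aU^+)^n$. Data processing gives $D(P_{\X\Z'}\|\pi')=O(s^2)n$. The variational inequality $\EE_Pf\le D(P\|\pi')+\log\EE_{\pi'}e^f$, with $f=\log(\pi'/\pi)$, then gives
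\begin{align}\label{eq:raised}
D(P_{\X\Z'}\|\pi)\le2D(P_{\X\Z'}\|\pi')+O(a^2)n\le K_3s^2n .
\end{align}
The constant $K_3$ does not depend on $K_2$, because $\varepsilon,\gamma\le s$.

\emph{Step 3: Using the error exponent.} Let $\mcl B$ be the set of $(\bs x,\bs z)$ with $\bs z\notin\mcl D_{\bs x}$ and $J(\bs x,\bs z)\ge R+\gamma$. By \eqref{eq:score} and \eqref{eq:tight},
\begin{align}
\pi(\mcl B)\le e^{n(E_0(\rho)-\rho(R+\gamma))}e^{-nE+o(n)}=e^{-n(\rho\gamma-s^2)+o(n)} .
\end{align}
By (F3) and \eqref{eq:raised}, we can choose $K_2$ so that $\PP[(\X,\Z')\in\mcl B]\le1/3$. For large $n$, the event
\begin{align}
\mcl G\triangleq\{\Z'\in\mcl D_{\X},\ R+\gamma\le J(\X,\Z')\le R+3\gamma\}
\end{align}
then has probability at least $1/2$. Hence $D(P_{\X\Z'|\mcl G}\|\pi)=O(s^2)n$. On $\mcl G$ the output determines the codeword, so
\begin{align}\label{eq:spread}
D(P_{\Z'|\mcl G}\|q^n)=D(P_{\X\Z'|\mcl G}\|\pi)+n\EE[J(\X,\Z')|\mcl G]-\log|\mcl C|=O(s^2)n .
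\end{align}

\emph{Step 4: Returning to $\mcl H_d$.} Obtain $\Z''$ from $\Z'$ by redrawing each letter from $q$, independently with probability $a'\triangleq\beta a/(1-\beta+\beta a)$. Let $S'$ be the set of positions redrawn here, and $S''$ the set of those redrawn here or in Step 2. Given $\mcl G$, both have expected size $O(\varepsilon)n$.

The second redrawing is independent of $(\X,\Z')$ and preserves $q^n$ for each value of $S'$. By \eqref{eq:spread} and data processing, the triple $(\Z',\Z'',S')$ conditioned on $\mcl G$ meets the conditions of Lemma~\ref{lem:coupling} with $\delta=O(s^2)$. In particular, $D(P_{\Z''|\mcl G}\|q^n)=O(s^2)n$.

We check the same conditions for $(\Z'',\Z,S'')$ conditioned on $\mcl G$. Before the conditioning, $S''$ is independent of $(\X,\Z)$. By \eqref{eq:split} and the choice of $a'$, given $(\X,\Z,S'')$ the letters of $\Z''$ in $S''$ are independent with laws $U_{X_\ell}$. This operation preserves $\pi$ for each value of $S''$. Hence
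\begin{align}
D(P_{\Z S''}\|q^n\times P_{S''})=O(s^2)n,\qquad D(P_{\X\Z''S''}\|\pi\times P_{S''})=O(s^2)n .
\end{align}
By (F3), both bounds survive conditioning the first arguments on $\mcl G$. The first then gives the condition on $\Z$. The second gives $I(\Z'';S''|\mcl G)=O(s^2)n$. Adding $D(P_{\Z''|\mcl G}\|q^n)$ to this gives the condition on $\Z''$.

Now start from $(\X,\Z')$ conditioned on $\mcl G$, whose score is at least $R$. Apply Lemma~\ref{lem:coupling} with the first triple and then with the second. The resulting output has law $P_{\Z|\mcl G}$, which is supported on $\mcl H_d$. Both divergences in \eqref{eq:good} are $O(s^2)n$, and the expected score is at least $R-O(s\sqrt\varepsilon)$. The resulting pair is therefore $s\sqrt\varepsilon$-good. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
Along a subsequence, there are codes with error probability at most $e^{-n(\EJ-s^2)+o(n)}$ under \eqref{eq:metric}. Let $(P_1,P_2)$ be $(P,P^*)$ in either order, and apply (F1) to each. By \eqref{eq:source}, subcode $i$ has rate $R_i=tH(P_i)=R^*+O(s)$ and exponent at least
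\begin{align}
\EJ-s^2-tD(P_i\|P_V)=E_0(\rho)-\rho R_i-O(s^2).
\end{align}
Both subcodes are thus $cs$-tight for a constant $c$. Let $Q_1,Q_2$ be their limiting compositions.

Take the pair $(\X,\Y)$ of Lemma~\ref{lem:typical} for subcode 1. When $\Y\in\mcl D_{\X}$, no message has a larger metric than the one sent. By \eqref{eq:score}, every codeword $\bar{\bs x}$ of subcode 2 then satisfies
\begin{align}
(1+\rho)J(\bar{\bs x},\Y)-\kappa(Q_2)+tb(P_2)\le(1+\rho)J(\X,\Y)-\kappa(Q_1)+tb(P_1)+o(1).
\end{align}
Lemma~\ref{lem:typical} gives $\kappa(Q_1)-\kappa(Q_2)=O(s^2)$. With probability tending to one, $\Y$ therefore lies in the set $\mcl H_d$ of subcode 2, where
\begin{align}
d=R_2-R_1+\frac{t}{1+\rho}\big(b(P_2)-b(P_1)\big)-O(s^2).
\end{align}
By \eqref{eq:close} and (F3), $q^n(\mcl H_d)\ge e^{-O(s^2)n}$. Lemma~\ref{lem:holes} gives $d\le O(s^{2-\eta})$. The two orderings of $(P,P^*)$ together give \eqref{eq:main}. \hfill$\blacksquare$

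\medskip
\emph{Proof of Theorem~\ref{thm:ml}.}
Here $o(1)$ and $o(\Delta)$ refer to the limits in the theorem. For a target exponent $E$, put
\begin{align}
A\triangleq\sqrt{2Et\Vs},\quad B\triangleq\sqrt{2E\Vc},\quad N(\tau)\triangleq\sqrt{B^2+4A^2\tau^2},\quad L\triangleq\int_0^1N(\tau)\,d\tau=\sqrt{2E\VML}.
\end{align}
Then $A,B\le L$. We always take $L$ of order $\Delta$. In both regimes this gives $A/t\to0$ and $E=o(\Delta)$. For $u\in[0,A]$, let $g(u)\triangleq B\sqrt{1-u^2/A^2}$. The standard expansion $e(H(P_V)+z)=(1+o(1))z^2/(2\Vs)$ as $z\downarrow0$ gives
\begin{align}\label{eq:budget}
te\big(H(P_V)+u/t\big)+\frac{g(u)^2}{2\Vc}=(1+o(1))E .
\end{align}
The function $u(\tau)\triangleq N'(\tau)/2=2A^2\tau/N(\tau)$ is increasing, and $g(u(\tau))=B^2/N(\tau)$. Hence
\begin{align}\label{eq:envelope}
g'(u(\tau))=-2\tau,\qquad g(u(\tau))+2\tau u(\tau)=N(\tau).
\end{align}

\emph{Achievability in both regimes.} Fix $\eta\in(0,1)$ and an integer $m\ge4/\eta$, and choose $E$ so that $L=(1-\eta)\Delta$.

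We use the classical embedding of an interval into $L^2$ by indicator functions, with a shifted origin. Let $\Phi(r)\triangleq\min\{1,-g'(r)/2\}$, with $\Phi(A)=1$, and define $w_u\in L^2[0,A]$ by
\begin{align}
w_u(r)\triangleq\mathbf 1\{r<u\}-1+\Phi(r).
\end{align}
Then $|w_u|\le1$ and $\|w_u-w_{u'}\|_2^2=|u-u'|$. The derivative of $u+g(u)+\|w_u\|_2^2$ is $g'(u)+2\Phi(u)\le0$. By \eqref{eq:envelope} and two integrations by parts, its value at $u=0$ is
\begin{align}
B+\int_0^1(1-\tau)^2\,du(\tau)=B+\int_0^1(1-\tau)N'(\tau)\,d\tau=L .
\end{align}
Therefore
\begin{align}\label{eq:fit}
u+g(u)+\|w_u\|_2^2\le L\qquad\text{for all }u\in[0,A].
\end{align}

Let $Q$ be a capacity-achieving input that attains $\Vc$. Since $C>0$, there is a function $\varphi$ on $\mcl X$ with zero $Q$-mean and $|\varphi|\le1$ such that $\psi(y)\triangleq\EE[\varphi(X)|Y=y]$ has $c_\psi^2\triangleq\EE[\psi(Y)^2]>0$. For the BSC with alphabets $\{\pm1\}$, take $\varphi(x)=x$, so that $c_\psi=\theta$. The code is generated as follows.
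\begin{enumerate}
\item For $u\in\{0,A/m,\dots,(m-1)A/m\}$, class $u$ consists of the messages with $t(H(\hat P_{\bs v})-H(P_V))\in[u,u+A/m)$. Messages of smaller entropy join class $0$.
\item All codeword letters are drawn independently. In class $u$, letter $\ell$ has distribution $Q(x)(1+a_{u\ell}\varphi(x))$, where $a_{u\ell}\triangleq\sqrt{2A}\,w_u(\ell A/n)/c_\psi$. In both regimes $\max|a_{u\ell}|=o(1)$.
\item The remaining messages share one further codeword, drawn as in class $0$, and are counted as errors.
\end{enumerate}
By \eqref{eq:budget} at $u=A$, the probability of the remaining messages has exponent $(1+o(1))E$.

Let $\imath(\bs x,\bs y)\triangleq\log(W^n(\bs y|\bs x)/q_0^n(\bs y))$. A message of class $u$ is decoded correctly if its codeword is the only one with $\imath>n(C-g(u))$.

For the transmitted codeword, $\imath$ is a sum of independent terms with mean $C$ and variance $(1+o(1))\Vc$. The terms are $O(1)$ in the first regime and $O(\theta)$ in the second. In either case, this bound times $g(u)$ is $o(\Vc)$. By Bernstein's inequality, the probability of not exceeding the threshold has exponent at least $(1-o(1))g(u)^2/(2\Vc)$. Together with the probability of class $u$, this gives exponent at least $(1-o(1))E$, by \eqref{eq:budget}.

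Now consider competitors from class $u'$. There are at most $e^{n(C-\Delta+u'+A/m)+o(n)}$ of them. By Markov's inequality, given $\bs y$, each exceeds the threshold with probability at most $e^{-n(C-g(u))}\prod_\ell(1+a_{u'\ell}\psi(y_\ell))$. The output letters are independent with laws $q_0(1+a_{u\ell}\psi)$. Put $\xi=1/m$. The union bound and $\min\{1,z\}\le z^\xi$ bound the probability that some competitor exceeds the threshold by
\begin{align}\label{eq:pair}
e^{n\xi(u'+A/m+g(u)-\Delta)+o(n)}\prod_\ell\EE_{q_0}\big[(1+a_{u\ell}\psi)(1+a_{u'\ell}\psi)^{\xi}\big].
\end{align}
Since $\EE_{q_0}\psi=0$ and $|\psi|\le1$, a Taylor expansion gives
\begin{align}
\EE_{q_0}\big[(1+a\psi)(1+a'\psi)^\xi\big]=1+c_\psi^2\Big(\xi aa'-\tfrac12\xi(1-\xi)a'^2+O(|a|^3+|a'|^3)\Big).
\end{align}
As $n\to\infty$, the normalized logarithm of the product in \eqref{eq:pair} is thus at most
\begin{align}
\xi\big(2\langle w_u,w_{u'}\rangle-(1-\xi)\|w_{u'}\|_2^2\big)+o(\Delta)\le\xi\big(\|w_u\|_2^2-|u-u'|+\xi A\big)+o(\Delta).
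\end{align}
By \eqref{eq:fit}, the exponent of \eqref{eq:pair} is at least $\xi(\Delta-L-2A/m)-o(\Delta)\ge\xi\eta\Delta/2-o(\Delta)$. This eventually exceeds $E=o(\Delta)$. Hence $\EML\ge(1-o(1))E$, and $\eta$ is arbitrary.

\emph{Converse in the second regime.} Fix $\eta>0$ and choose $E$ so that $L=(1+\eta)\Delta$. Suppose that $\EML\ge(1+\eta)E$ for arbitrarily small $\theta$. Fix an integer $m$. For $i=1,\dots,m$, put
\begin{align}
\tau_i\triangleq\frac{i-1/2}{m},\qquad u_i\triangleq u(\tau_i),\qquad g_i\triangleq g(u_i),\qquad\theta_i\triangleq\theta-\frac{g_i}{\theta}=(1+o(1))\theta .
\end{align}
Let $W_i$ be the BSC with crossover probability $(1-\theta_i)/2$, on the alphabet $\{\pm1\}$. Its capacity is $C_i=C-g_i+o(\Delta)$. Since $\Vc\sim\theta^2$, its divergence from $W$ is $(1+o(1))g_i^2/(2\Vc)$.

Apply (F1) to the distribution that attains $e(H(P_V)+u_i/t)$. This gives a subcode $\mcl C_i$ of rate $tH(P_V)+u_i$. Let $\Y^i$ be the output of $W_i^n$ for a uniform codeword $\X^i\in\mcl C_i$. By \eqref{eq:budget} and (F2), $\X^i$ is decoded correctly with probability tending to one. Moreover, the divergence of $P_{\Y^i}$ from the uniform distribution is $n\sigma_i+o(n)$, where
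\begin{align}\label{eq:slack}
\sigma_i\triangleq C_i-tH(P_V)-u_i=\Delta-u_i-g_i+o(\Delta).
\end{align}
ML decoding maximizes the correlation $\bs x\cdot\bs y$. Hence, for all $i$ and $j$,
\begin{align}\label{eq:corr}
\EE\max_{\bs x\in\mcl C_j}\bs x\cdot\Y^i\le n\theta_i+o(n).
\end{align}

We now place all the $\Y^i$ on one probability space. The device is a discrete analogue of the representation of relative entropy by a drift \cite{lehec}. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $[-1,1]$. Set recursively
\begin{align}
Y^i_\ell=\mathrm{sign}(\omega_\ell+\alpha^i_\ell),
\end{align}
where $\alpha^i_\ell$ is the conditional mean, under $P_{\Y^i}$, of letter $\ell$ given the letters $Y^i_1,\dots,Y^i_{\ell-1}$ already generated. Then $\Y^i$ has the required law. Draw $\X^i$ from its conditional law given $\Y^i$, using fresh randomness. Define $\langle\alpha,\alpha'\rangle\triangleq\frac1n\sum_\ell\EE[\alpha_\ell\alpha'_\ell]$, with norm $\|\cdot\|_2$. From here on we omit terms that vanish as $n\to\infty$. The chain rule and Pinsker's inequality give
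\begin{align}\label{eq:energy}
\|\alpha^i\|_2^2\le2\sigma_i=O(\Delta).
\end{align}

The mean of $X^j_\ell$ given $Y^j_1,\dots,Y^j_{\ell-1}$ is $\zeta\triangleq\alpha^j_\ell/\theta_j$. Given $Y^j_1,\dots,Y^j_\ell$, the rest of $\Y^j$ is independent of $\omega_1,\dots,\omega_\ell$, and hence so is $\X^j$. Bayes' rule therefore gives
\begin{align}
\EE[X^j_\ell\,|\,\omega_1,\dots,\omega_\ell]=\frac{\zeta+\theta_jY^j_\ell}{1+\theta_j\zeta Y^j_\ell}.
\end{align}
This differs from $\zeta$ by at most $2\theta$. Given $\omega_1,\dots,\omega_{\ell-1}$, the difference $Y^i_\ell-Y^j_\ell$ has mean $\alpha^i_\ell-\alpha^j_\ell$ and mean absolute value $|\alpha^i_\ell-\alpha^j_\ell|$. Since $\EE[\X^j\cdot\Y^j]=n\theta_j$, \eqref{eq:corr} yields
\begin{align}
\theta_i\ge\frac1n\EE[\X^j\cdot\Y^i]\ge\theta_j+\frac{\langle\alpha^i-\alpha^j,\alpha^j\rangle}{\theta_j}-2\theta\|\alpha^i-\alpha^j\|_2 .
\end{align}
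Multiply by $\theta_j$ and use \eqref{eq:energy}. The last term becomes $O(\theta^2\sqrt\Delta)$, which is $o(\Delta)$ because $\Delta/\theta^4\to\infty$. We obtain $g_i-g_j\le2\sigma_j-\langle\alpha^i,\alpha^j\rangle+o(\Delta)$. By \eqref{eq:slack} and the symmetry between $i$ and $j$,
\begin{align}\label{eq:plotkin}
|u_i-u_j|\le\sigma_i+\sigma_j-\langle\alpha^i,\alpha^j\rangle+o(\Delta).
\end{align}

As in Plotkin's bound, we average \eqref{eq:plotkin} over all pairs. The inner products average to a squared norm, which is nonnegative. Since $u_i$ increases with $i$, the left side averages to $\frac2m\sum_i(2\tau_i-1)u_i$. Using \eqref{eq:slack}, \eqref{eq:envelope} and $|N'|\le2A$, we find
\begin{align}
\Delta+o(\Delta)\ge\frac1m\sum_{i=1}^m(g_i+2\tau_iu_i)=\frac1m\sum_{i=1}^mN(\tau_i)\ge L-\frac{2A}m\ge\Big(1-\frac2m\Big)(1+\eta)\Delta .
\end{align}
For large $m$ this is a contradiction. Thus eventually $\EML<(1+\eta)^3\Delta^2/(2\VML)$, and $\eta$ is arbitrary. \hfill$\blacksquare$

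\end{document}
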